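# Optimal inference for distributions and quantiles of individual treatment effects in experiments with many small strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization-based confidence bands for the distribution of individual treatment effects rest on two principles. The test statistic increases with the treatment effects, and a larger population is reached by first drawing conclusions about the enrolled units. We ask whether either principle loses information, and show that both do when there are many small strata. Suppose that $m$ units are sampled from each of $S\ge m^2$ groups of size $N$, and that the smaller arm in each stratum has $d$ units. For arbitrary real outcomes, the best finite-sample valid band falls short of the stratum-wise Makarov bound, in the worst case, by an amount of exact order
$$d^{-1}+N^{-1/2}+(d\log S)^{-1/2}.$$
However large $S$ and $N$ are, effect increasing procedures lose order $d^{-1/2}$, and procedures that pass through the enrolled units lose at least order $(m\log m)^{-1/2}$. The main step is a two-sample rank statistic whose bias for the one-sided Kolmogorov distance is $O(1/d)$, uniformly over all pairs of distributions. The worst-case bias of Smirnov's statistic has order $d^{-1/2}$.

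## 1. Introduction

### 1.1 Individual treatment effects in stratified experiments

The proportion of units that gain from a treatment matters for policy, but it is only partially identified (Heckman et al. 1997). Given the two marginal outcome distributions, its sharp lower bound is a one-sided Kolmogorov distance between them (Makarov 1982; Fan and Park 2010). In a stratified experiment this bound can be formed within each stratum and then averaged, which is often much more informative.

Many experiments, however, enroll a few pupils from each of many schools, or a few patients from each of many clinics. The marginal distributions within a stratum then cannot be estimated consistently. It is unclear how much of the stratum-wise bound the data can certify.

### 1.2 Superpopulation inference with many small groups

For binary outcomes and infinite groups, this is a problem about binomial mixtures. Kline and Walters (2021) use the identified moments of such a mixture to bound the share of employers that discriminate. Tian et al. (2017) and Vinayak et al. (2019) show that a mixing distribution can be learned from $S$ groups of $d$ trials at rate $1/d$ when $S$ is very large, and at rate $(d\log S)^{-1/2}$ for smaller $S$. Ye (2026) relates the worst-case identification width for binomial mixtures to best polynomial approximation. The underlying tools, polynomial approximation and moment matching, go back to Lepski et al. (1999) and Cai and Low (2011).

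These arguments approximate functions of one or two probabilities. With real outcomes, the Makarov bound is a supremum over a cut point that is unknown and differs among strata. The function to be approximated is then infinite dimensional.

### 1.3 Finite population inference for effect distributions

Caughey et al. (2023) derived finite-sample valid bands for effect quantiles in completely randomized experiments, and Su and Li (2024) treated stratified experiments. Chen and Li (2026) strengthened both by combining prediction intervals for treated and control units. They also reached larger populations in two steps, bounding the effects of the enrolled units and then extrapolating. Kim et al. (2026) combine several rank statistics. Du and Li (2026) attain the Makarov bound asymptotically under complete randomization, using the Kolmogorov–Smirnov statistic.

All of these procedures use effect increasing statistics. Under complete randomization, the result of Du and Li shows that this restriction costs nothing to first order, and the cost of extrapolation vanishes as well. To our knowledge, neither principle has been examined when the strata are small.

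### 1.4 Our contributions

We determine the minimax shortfall from the stratum-wise Makarov bound for arbitrary real outcomes. It has the same order as for binary outcomes, so the unknown cut points do not cost even a logarithmic factor. The rate is attained by a finite-sample valid band that is simultaneous over all effect thresholds and uses only within-stratum ranks.

We also show that neither principle above is compatible with this rate. Chen and Li observe that their bands widen as the target population grows. With small strata, knowing that the units were sampled from larger groups can instead strengthen the conclusion, and a two-step procedure discards this knowledge.

The moment matching in our lower bounds is standard. The upper bound borrows two ideas from the theory of approximate degree. One is the recursive approximation of a logical OR (Nisan and Szegedy 1994; Høyer et al. 2003; Buhrman et al. 2007). The other is the damping of a polynomial outside a region that a preliminary sample makes likely (Sherstov 2018; Bun et al. 2018).

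Section 2 sets up the problem. Section 3 gives the band, and Section 4 gives the lower bounds. Section 5 illustrates the gain with pairs, and Section 6 concludes. All proofs are in the supplementary material.

## 2. Framework and Notation

### 2.1 Potential outcomes, sampling and treatment assignment

The population consists of $S$ groups of $N$ units. Unit $i$ of group $s$ has fixed real potential outcomes $Y_{si}(1)$ and $Y_{si}(0)$, and effect $\tau_{si}=Y_{si}(1)-Y_{si}(0)$. Independently across groups, a simple random sample of $m\le N$ units forms a stratum. Within it, $m_{\rm t}\ge1$ units are randomized to treatment and $m_{\rm c}=m-m_{\rm t}\ge 1$ to control. Let $d=\min\{m_{\rm t},m_{\rm c}\}$. We observe the treated and the control outcomes of every stratum, each listed in random order.

When $N=m$, this is the usual stratified randomized experiment. We also allow $N=\infty$, in which case each group is a distribution and its sampled units are i.i.d. Procedures may use independent auxiliary randomness. Throughout, $C$ denotes absolute constants that may change from line to line, and $C_\alpha$ denotes constants that depend only on $\alpha$.

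### 2.2 Distributions of individual treatment effects

Let $\pi_s(c)$ be the proportion of group $s$ with effects greater than $c$, and let $\pi(c)=S^{-1}\sum_s\pi_s(c)$. The $\beta$ quantile of the effects exceeds $c$ exactly when $\pi(c)>1-\beta$. A lower band for $\pi(\cdot)$ therefore gives simultaneous lower limits for all effect quantiles.

For two distribution functions, define $M(F_0,F_1)=\sup_y\{F_0(y)-F_1(y)\}$. Let $F_{s0}$ and $F_{s1}$ be the distribution functions of the two potential outcomes in group $s$, and put
$$M_s(c)=M\{F_{s0},F_{s1}(\cdot+c)\},\qquad \underline\pi(c)=\frac1S\sum_{s=1}^S M_s(c).$$
A unit with $Y(0)\le y$ and $Y(1)>y+c$ has an effect above $c$, so $\underline\pi(c)\le\pi(c)$. The benchmark $\underline\pi(c)$ is the sharp bound for an analyst who knows both marginal distributions in every group.

Fix $c$ and $\alpha\in(0,1/2)$. A lower limit $L$ is *valid* if $\mathbb P\{L\le\pi(c)\}\ge1-\alpha$ for every population. Its *shortfall* is
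$$r(L)=\inf\big\{r:\ \mathbb P\{L\ge\underline\pi(c)-r\}\ge1-\alpha\ \text{ for every population}\big\}.$$
We will compare shortfalls with
$$\varepsilon^*=\frac1d+\frac1{\sqrt N}+\frac1{\sqrt{d\log S}}.$$

## 3. Confidence bands with many small strata

### 3.1 Review of Chen and Li's approach and its limitations

Chen and Li (2026, Section 4.2) invert a stratified rank score test to bound the number of treated units with effects above $c$. They do the same for the control units and add the two bounds. Their Theorem 8 then extrapolates from the enrolled units to a population, which lowers the limit apart from rounding. Their sampling is simple random sampling, but the same two steps apply to our design. We isolate two properties of this approach.

- A limit is *effect increasing* if, for each value of the auxiliary randomness, it is nondecreasing in every treated outcome and nonincreasing in every control outcome.
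- A limit $L$ is *two-step* if $L\le\tilde L+1/S$ for some $\tilde L$ that is valid when $N=m$. Thus $\tilde L$ covers the proportion among the enrolled units by randomization alone. The term $1/S$ allows for rounding.

Rank scores summed across strata can miss most of $\underline\pi$. Suppose that the arms have equal sizes and that a common score is used. Let $(Y(1),Y(0))$ equal $(1,0)$ throughout half of the groups and $(0,1)$ throughout the others. The statistic then lies at the center of its symmetric null distribution. No benefit is certified for any $m$, although $\underline\pi(0)=1/2$.

A natural repair is to average the one-sided Smirnov statistics of the strata and subtract a bound $C/\sqrt d$ on their bias. This limit is effect increasing and two-step, and its shortfall is $O(d^{-1/2})$ when $S\ge m^2$. The question is whether one can do better.

### 3.2 A rank statistic with small bias

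Take $d$ control and $d$ treated observations and sort them together, placing treated before control observations at ties. A *rank statistic* is any function of the resulting sequence of arm labels.

**Theorem 1.** For every integer $d\ge1$ and every $k\in[1,d]$, there is a rank statistic $f_{d,k}$ with $|f_{d,k}|\le e^{Ck}$ that has the following property. For independent i.i.d. control and treated samples from any distributions $F_0$ and $F_1$,
$$\big|\mathbb E f_{d,k}-M(F_0,F_1)\big|\le \frac{C}{\sqrt{dk}}.$$

Theorem 1 requires no continuity, smoothness or tail condition. At $k=1$ it gives the order of Smirnov's bias, and at $k=d$ it gives $O(1/d)$. The price is a larger range, which averaging over many strata can absorb.

The idea of the proof is as follows. We arrange candidate cut points in a tree and smooth the increments of $F_0-F_1$ along its edges. Treating every edge at once would lose a power of $\log k$, because all levels of the tree are equally costly. However, the event that some cut point exceeds a threshold is an OR, and an OR is approximated by a polynomial in which each monomial involves few inputs. A monomial therefore touches a geometrically decreasing share of the probability at successive levels, and the costs become summable.

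### 3.3 Simultaneous inference for all effect quantiles

In each stratum, select $d$ treated and $d$ control units at random, and subtract $c$ from the treated outcomes. If $N=\infty$, let $f_s(c)$ be $f_{d,k}$ applied to these data.

If $N<\infty$, first resample each arm as follows. Draw $d$ i.i.d. uniform labels from $\{1,\ldots,\lfloor N/2\rfloor\}$, and replace every occurrence of the $i$th distinct label by the $i$th selected unit of that arm. Let $f_s(c)$ be the average of $f_{d,k}$ over this resampling. For a sufficiently large absolute constant $C$, define
$$L_k(c)=\frac1S\sum_{s=1}^S f_s(c)-\varepsilon_k,\qquad 
\varepsilon_k=C\left\{\frac1{\sqrt{dk}}+\frac1{\sqrt N}+e^{Ck}\sqrt{\frac{\log(2Sd/\alpha)}S}\right\}.$$

**Theorem 2.** Consider the experiment in Section 2.1 and any population.

(a) For any $S$ and any $k\in[1,d]$, with probability at least $1-\alpha$,
$$\underline\pi(c)-2\varepsilon_k\le L_k(c)\le\underline\pi(c)\le\pi(c)\quad\text{for all }c\in\mathbb R.$$

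(b) If $S\ge m^2$, then $k$ can be chosen as a function of $(d,S)$ so that $\varepsilon_k\le C_\alpha\varepsilon^*$.

We note two consequences. First, the shortfall is $o(d^{-1/2})$ as soon as $d$ and $N/d$ grow with $S\ge m^2$. Second, when $N\ge d^2$ and $\log S\ge d$, it is $O(1/d)$. With equal arms, this corresponds to a bounded number of enrolled units per stratum, whatever the stratum size.

**Remark 1.** Subtracting a further $C\{\log(2Sm/\alpha)/S\}^{1/2}$ gives a simultaneous $1-2\alpha$ prediction band for the proportion of treated units with effects above $c$. The same holds for the control units and for all enrolled units. This follows from Lemma A6, because each within-stratum proportion has mean $\pi_s(c)$ and at most $m$ jumps. Hence it can pay to reverse the order of the two steps, even when only the treated units are of interest.

## 4. Limits of effect increasing and two-step procedures

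**Theorem 3.** Fix $c$ and $\alpha\in(0,1/2)$. There is a constant $S_\alpha$ such that the following hold for all $S\ge\max\{m^2,S_\alpha\}$, all $m\le N\le\infty$, and every valid limit $L$.

(a) $r(L)\ge\varepsilon^*/C$.

(b) If $L$ is effect increasing, then $r(L)\ge 1/(C\sqrt d)$.

(c) If $L$ is two-step, then $r(L)\ge 1/(C\sqrt{m\log m})$.

The bounds hold even if each potential outcome is known to take only two values.

Theorems 2 and 3(a) show that the minimax shortfall has exact order $\varepsilon^*$. In particular, exponentially many strata are necessary for the rate $1/d$.

Part (b) shows that the average of Smirnov statistics has the best order among effect increasing limits. No choice or combination of increasing rank scores improves on that order.

Part (c) applies to any design-based first step, effect increasing or not. With equal arms, $N\ge m^2$ and $\log S\ge m$, the best shortfall has order $1/m$, whereas every two-step limit loses at least order $(m\log m)^{-1/2}$. Extrapolation itself is cheap. The loss arises because the first step must be valid for every table of $m$ units, including collections of tables that random sampling from larger groups would almost never produce. This reflects the difference between finite and infinite exchangeability (Diaconis and Freedman 1980).

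## 5. Illustration

The mechanism is already visible with pairs. Let $m_{\rm t}=m_{\rm c}=1$, let the outcomes be binary, and write $(Y_{\rm t},Y_{\rm c})$ for the outcomes of a pair.

**Proposition 1.** If $N\ge3$, the score $f=\mathbb 1(Y_{\rm t}>Y_{\rm c})-\mathbb 1(Y_{\rm t}=Y_{\rm c})$ from group $s$ satisfies $\mathbb Ef\le\pi_s(0)$.

As a hypothetical example, suppose that 500 pairs give 225 outcomes $(1,0)$, 225 outcomes $(0,1)$ and 50 ties. If $N=2$, such data are typical of a treatment with no effect, applied to 450 pairs whose two members differ in their outcome. A design-based limit is positive for that table with probability at most $\alpha$.

If every group has even one further member, that explanation fails, since a random pair from three unaffected units is tied at least a third of the time. The mean score is $0.35$, and Hoeffding's inequality gives the 90% lower limit
$$0.35-2\{\log(10)/1000\}^{1/2}\approx0.25.$$
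Thus about a quarter of the population, or more, benefits. The score is not effect increasing, because it rates $(0,1)$ above $(1,1)$.

## 6. Conclusion and discussion

With many small strata, the stratum-wise Makarov bound can be recovered up to order $\varepsilon^*$ and no further, for arbitrary real outcomes. Reaching this order requires giving up effect increasing statistics. When the groups are large and the strata very numerous, it also requires using the sampling design directly.

Our construction establishes rates, and its constants are far too large for routine use. For a given small stratum size, one would instead search numerically for a rank statistic with small bias and range. We have also not closed the gap of $\sqrt{\log m}$ between Theorem 3(c) and the Smirnov limit when the arms are equal.

## References

Buhrman, H., Newman, I., Röhrig, H. and de Wolf, R. (2007). Robust polynomials and quantum algorithms. *Theory Comput. Syst.* 40.

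Bun, M., Kothari, R. and Thaler, J. (2018). The polynomial method strikes back. *Proc. STOC*.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomization inference beyond the sharp null. *J. R. Stat. Soc. B* 85.

Chen, Z. and Li, X. (2026). Enhanced inference for distributions and quantiles of individual treatment effects in various experiments. arXiv:2407.13261.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Du, J. and Li, X. (2026). Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64.

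Høyer, P., Mosca, M. and de Wolf, R. (2003). Quantum search on bounded-error inputs. *Proc. ICALP*.

Kim, D., Su, Y., Bowers, J. and Li, X. (2026). Randomization tests for distributions of individual treatment effects via combined rank statistics. arXiv:2605.08027.

Kline, P. and Walters, C. (2021). Reasonable doubt: experimental detection of job-level employment discrimination. *Econometrica* 89.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* 26.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Sherstov, A. A. (2018). Algorithmic polynomials. *Proc. STOC*.

Su, Y. and Li, X. (2024). Treatment effect quantiles in stratified randomized experiments and matched observational studies. *Biometrika* 111.

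Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Proc. NeurIPS*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. ICML*.

Ye, K. (2026). Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266.

# Supplementary Material

## A1. Technical lemmas

### A1.1 Four elementary lemmas

**Lemma A1.** For $q\in(0,1]$ and $\ell\ge1$, there is a polynomial $h_{q,\ell}:[0,1]\to[0,1]$ of degree at most $20\ell/\sqrt q$ that is at least $1-e^{-\ell}$ on $[0,q]$ and at most $e^{-\ell}$ on $[12q,1]$.

*Proof.* Let $\nu=\lfloor q^{-1/2}\rfloor$. The Fejér kernel $\phi(\sin^2\vartheta)=\{\sin\nu\vartheta/(\nu\sin\vartheta)\}^2$ defines a polynomial $\phi$ of degree $\nu-1$. On $[0,1]$ it satisfies
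$$\max\{0,1-\nu^2z/3\}\le\phi(z)\le\min\{1,1/(\nu^2z)\}.$$
Hence $\phi\ge2/3$ on $[0,q]$ and $\phi\le1/3$ on $[12q,1]$. Take $h_{q,\ell}(z)=\mathbb P\{{\rm Bin}(R,\phi(z))>R/2\}$, where $R$ is the least odd integer with $R\ge18\ell$, and apply Hoeffding's inequality. ∎

**Lemma A2.** For every large integer $b$, there is a polynomial $p:[0,1]^b\to[0,1]$ of degree at most $D=\lfloor b^{0.6}\rfloor$ with the following property. If each $y_i$ is within $0.1$ of a bit $\beta_i$, then $p(y)$ is within $0.1$ of $\max_i\beta_i$.

*Proof.* Put $q=1/(24b)$. A majority polynomial as above, of degree $O(\log b)$, maps each $y_i$ to a number $y_i'\in[0,1]$ within $q$ of $\beta_i$. The mean $z$ of the $y_i'$ is at most $q$ if all bits are zero, and at least $12q$ otherwise. Take $p=1-h_{q,3}(z)$, which has degree $O(\sqrt b\log b)$. ∎

**Lemma A3.** Let $Q$ be a polynomial of degree at most $\rho$ in the probabilities of a finite alphabet, with values in a normed space. If $\|Q\|\le A$ on the probability simplex, then $Q$ has an unbiased estimator from $\rho$ draws with norm at most $(2e)^\rho A$.

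*Proof.* Make $Q$ homogeneous of degree $\rho$. Evaluate its symmetric multilinear form at the point masses $e_1,\ldots,e_\rho$ of the draws. By polarization this value is
$$\frac1{\rho!}\sum_{I\subseteq\{1,\ldots,\rho\}}(-1)^{\rho-|I|}Q\Big(\sum_{i\in I}e_i\Big),$$
whose norm is at most $2^\rho\rho^\rho A/\rho!$. ∎

**Lemma A4.** Let $G_1,\ldots,G_{n'}$ be the spacings of $n'-1$ uniform points on $[0,1]$. If $X=\sum_it_iG_i$ with $0\le t_i\le n'/2$, then $\mathbb Ee^X\le e^{2\mathbb EX}$.

*Proof.* Write $G_i=E_i/\sum_jE_j$ with standard exponentials $E_i$. The denominator has mean $n'$ and is independent of the $G_i$. Jensen's inequality gives
$$\mathbb Ee^X\le\mathbb E\exp\Big(\sum_it_iE_i/n'\Big)=\prod_i(1-t_i/n')^{-1}\le e^{2\mathbb EX}.\qquad∎$$

### A1.2 Comparing the maximum with a threshold

Consider i.i.d. draws $(U,\xi)$. Here $U$ is uniform on $[0,1]$, and the sign $\xi\in\{-1,1\}$ may depend on $U$ in any way. Let
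$$\theta(y)=\mathbb E\{\xi\mathbb 1(U\le y)\},\qquad\mu=\max_y\theta(y).$$
The function $\theta$ is 1-Lipschitz. Call a statistic *ordinal* if it depends only on the signs, the ranks of the $U$'s and auxiliary randomness.

**Lemma A5.** There is an absolute constant $C_1\ge1$ such that, for all real $n\ge k\ge1$ and $t$, some ordinal statistic $\Phi$ of at most $Cn$ draws satisfies the following for every law of $(U,\xi)$:

- $\mathbb E\Phi^2\le e^{Ck}$ and $0\le\mathbb E\Phi\le1$;
- $\mathbb E\Phi\le1/4$ if $\mu\le t-C_1/\sqrt{nk}$;
- $\mathbb E\Phi\ge3/4$ if $\mu\ge t+C_1/\sqrt{nk}$.

*Proof.* Multiplying $n$ and $k$ by a constant, we may assume that $k$ is large. Fix an absolute constant $b$ for which Lemma A2 holds and $\sum_{j\ge1}b^{-j/40}\le1/14$. Put $\omega=\sqrt{nk}$. Let $K=b^J$ be the least power of $b$ with $K\ge\min\{k^{3/2},\omega\}$. Then
$$k\le K\le b\omega,\qquad K^{0.6}\le Ck.$$

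*Step 1: a grid.* Let $\nu=\lceil n/K\rceil$ and $n'=K\nu$. Take $n'-1$ pilot draws. Let $g_l$ be their $(l\nu)$th order statistic, with $g_0=0$ and $g_K=1$, and call $[g_l,g_{l+1})$ cell $l$. We construct ordinal offsets $o_l$ such that
$$\mathbb E\Big|\mu-\max_{0\le l<K}\{\theta(g_l)+o_l\}\Big|\le C/\omega.\tag{A1}$$

If $k^2\ge n$, then $K\ge\omega$, and we take $o_l=0$. Fix a maximizer of $\theta$. Its distance to the nearest grid point on the left is at most its distance to the $\nu$th pilot point on the left, or to $0$ if there is no such point. The latter distance has mean at most $\nu/n'=1/K$. This gives (A1).

If $k^2<n$, then $K\ge k^{3/2}$. Let $\hat\theta$ be the empirical version of $\theta$ from $\lceil n\rceil$ new draws, and let $o_l$ be the supremum of $\hat\theta(y)-\hat\theta(g_l)$ over cell $l$. The error in (A1) is at most the largest increment of $\hat\theta-\theta$, in absolute value, from the left end of a cell to a point within it.

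Let $N_l$ count the new draws in cell $l$. After symmetrization, these increments become simple random walks of lengths $N_l$, divided by $\lceil n\rceil$. By Lévy's and Hoeffding's inequalities, the expected error is at most $Cn^{-1}(\log K\cdot\mathbb E\max_lN_l)^{1/2}$. Given the grid, $N_l$ is binomial, so Lemma A4 gives $\mathbb Ee^{N_l/4}\le e^{Cn/K}$. Hence $\mathbb E\max_lN_l\le C(n/K+\log K)$, and the expected error is at most
$$C\Big\{\sqrt{\frac{\log K}{nK}}+\frac{\log K}n\Big\}\le\frac C\omega.$$

*Step 2: smoothing along a tree.* Make the cells the leaves of a complete $b$-ary tree of depth $J$. Each node $v$ represents an interval with left endpoint $g_v$. Put $x_v=\theta(g_v)-\theta(g_{{\rm parent}(v)})$. Then $\theta(g_l)$ is the sum of the $x_v$ along the path to leaf $l$.

Let $\kappa$ be a probability density with all moments whose Fourier transform is supported in $[-1,1]$. For example, take the normalized square of a real Schwartz function with spectrum in $[-1/2,1/2]$. Bernstein's inequality in $L^1$ gives $\|\kappa^{(r)}\|_1\le1$ for all $r$.

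For nodes $v$ at depth $j$, let $W_v$ be independent with density $\omega_j\kappa(\omega_j\,\cdot)$, where $\omega_j=\omega b^{j/40}$. Using 80th moments, the expected largest $|W_v|$ at depth $j$ is at most $Cb^{j/80}/\omega_j$. These bounds sum to at most $C/\omega$. Define the leaf indicators
$$\chi_l=\mathbb 1\Big\{o_l+\sum_{v\text{ on the path to }l}(x_v+W_v)>t\Big\}.$$
By (A1) and Markov's inequality, there is a $C_1$ such that
$$\mathbb P\Big\{\max_l\chi_l=\mathbb 1(\mu>t)\Big\}\ge0.95\quad\text{whenever }|\mu-t|\ge C_1/\omega.\tag{A2}$$

*Step 3: sparse monomials.* Apply the polynomial $p$ of Lemma A2 at every internal node, starting from the $\chi_l$. By induction, the value $\Psi$ at the root lies in $[0,1]$ and is within $0.1$ of $\max_l\chi_l$.

Expand $\Psi=\sum_Tc_T\prod_{l\in T}\chi_l$ over sets $T$ of leaves. Again by induction, the leaves of each $T$ have at most $D^j$ ancestors at depth $j$. If $A\ge1$ bounds the sum of the absolute coefficients of $p$, then
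$$\sum_T|c_T|\le A^{1+D+\cdots+D^{J-1}}\le\exp(CK^{0.6}).\tag{A3}$$

Fix a nonempty $T$. Let $x^{(j)}$ collect the $x_v$ over its ancestors at depth $j$, counting a leaf as its own ancestor. Let $z_j$ be the total length of the intervals of its ancestors at depth $j-1$. Then
$$\|x^{(j)}\|_1\le bz_j,\qquad\mathbb Ez_j\le(D/b)^{j-1}\le b^{-0.4(j-1)}.\tag{A4}$$
Given the grid and the offsets, the mean of the monomial is
$$\int\chi_T(w)\prod_{j=1}^J\varphi_j(w^{(j)};x^{(j)})\,dw.\tag{A5}$$
Here $\chi_T$ takes values in $\{0,1\}$ and is determined by $t$ and the offsets, and $\varphi_j(\cdot;x)$ is the density of $x$ plus the depth-$j$ noise. Regard $\varphi_j$ as a function of $x$ with values in $L^1$. At every $x$, its directional derivatives satisfy
$$\|\partial_{a_1}\cdots\partial_{a_r}\varphi_j\|_1\le\prod_{i=1}^r\omega_j\|a_i\|_1.\tag{A6}$$

*Step 4: estimating each factor.* Put $\sigma_j=b\omega_j\ge K$ and $\lambda_j=nb^{-j/40}$. From a separate block of draws for each $j$, we construct an $L^1$-valued ordinal estimator $\hat\varphi_j$. Its mean $\tilde\varphi_j$ given the grid will satisfy
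$$\|\tilde\varphi_j\|_1\le2,\qquad\mathbb E\|\tilde\varphi_j-\varphi_j(\cdot;x^{(j)})\|_1\le5\exp(-K^{0.7}/4).\tag{A7}$$

**Coarse levels: $\sigma_j\le\lambda_j$.** Take $R\sim{\rm Poisson}(\lambda_j)$ draws. Draw $i$ gives a vector $a_i$ with coordinates $\xi_i\mathbb 1(g_{{\rm parent}(v)}\le U_i<g_v)$, whose mean is $x^{(j)}$. It has $\|a_i\|_1\le b$, and it vanishes unless $U_i$ lies in the set of length $z_j$. Let $R'\sim{\rm Poisson}(\lambda_jz_j)$ count the draws in that set, and consider
$$\varphi_j^*=\prod_{i\le R}(1+\partial_{a_i}/\lambda_j)\,\varphi_j(\cdot;0).$$
Averaging over the draws and then over $R$ yields the Taylor series of $\varphi_j$ at $0$. All series converge absolutely by (A6), so the mean of $\varphi_j^*$ is $\varphi_j(\cdot;x^{(j)})$.

Write $1+u=e^u\psi(u)$ with $\psi(u)=(1+u)e^{-u}$. The operator $e^{\partial_a}$ only translates the argument $x$. The power series of $\psi$, with its coefficients replaced by their absolute values, equals $1+\sum_{r\ge2}(r-1)u^r/r!$. This is at most $1+u^2$ on $[0,1]$. Therefore (A6) gives
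$$\|\varphi_j^*\|_1\le\exp(R'\sigma_j^2/\lambda_j^2)\le e^R.$$
Set $\hat\varphi_j=\varphi_j^*\mathbb 1(R\le8\lambda_j)$. The truncation changes the mean by at most $e^{-8\lambda_j}\mathbb Ee^{2R}\le e^{-\lambda_j}\le e^{-K}$, which proves (A7). The Poisson moment generating function also gives
$$\mathbb E(\|\hat\varphi_j\|_1^2\mid\text{grid})\le\exp(7z_j\sigma_j^2/\lambda_j).\tag{A8}$$

**Fine levels: $\sigma_j>\lambda_j$.** Put
$$q_j=\min\{1,4b^{-0.3(j-1)}\},\qquad r_j=\lceil12e^2\sigma_jq_j\rceil,\qquad\ell_j=r_j\log(e/q_j).$$
Since $q_j\ge K^{-0.3}$, we have $r_j\ge K^{0.7}$. Let $\mathcal T_j$ be the Taylor polynomial of $\varphi_j$ at $0$ of degree $r_j-1$, evaluated at $x^{(j)}$. By (A4) and (A6), its error in $L^1$ is at most $(e\sigma_jz_j/r_j)^{r_j}$. This is at most $e^{-r_j}$ when $z_j\le12q_j$, and at most $q_j^{-r_j}$ always. Define
$$\tilde\varphi_j=h_{q_j,\ell_j}(z_j)\,\mathcal T_j.$$
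By Lemma A1, $\|\tilde\varphi_j\|_1\le2$ for every distribution of cell and sign. Moreover, its error is at most $2e^{-r_j}$ when $z_j\le q_j$.

If $q_j=1$, then $z_j\le q_j$ always. If $q_j<1$, then $\mathbb Ez_j\le q_j/4$, and Lemma A4 with weights $n'/2$ gives
$$\mathbb P(z_j>q_j)\le e^{-n'q_j/4}\le\exp(-K^{0.7}/4).$$
This proves (A7).

The function $\tilde\varphi_j$ is a polynomial in the probabilities of the cell and sign. Its degree is at most some integer $\rho_j\ge 1$ with
$$\rho_j\le C\sigma_j\sqrt{q_j}\log(e/q_j)\le C\omega jb^{-j/8}.$$
The condition $\sigma_j>\lambda_j$ is equivalent to $\omega<bk\,b^{j/20}$. Consequently,
$$\sum_{\text{fine }j}\rho_j\le Ck\sum_{j\ge1}jb^{-3j/40}\le Ck.\tag{A9}$$
Let $\hat\varphi_j$ be the unbiased estimator from Lemma A3, so that $\|\hat\varphi_j\|_1\le2(2e)^{\rho_j}$.

*Step 5: assembling the estimator.* Let $\Phi_T$ be (A5) with each factor replaced by $\hat\varphi_j$, and let $\Phi_\emptyset=1$. All monomials reuse the same blocks of draws. Then $\Phi_0=\sum_Tc_T\Phi_T$ is ordinal and uses at most $Cn$ draws.

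Given the grid and offsets, the $\hat\varphi_j$ are independent across $j$. Replacing the factors one at a time and using (A3) and (A7), we obtain
$$|\mathbb E\Phi_0-\mathbb E\Psi|\le\exp(CK^{0.6})\cdot2^J\cdot5J\exp(-K^{0.7}/4)\le0.05,$$
because $K$ is large.

For the second moment, let $X=7\sum_{\text{coarse }j}z_j\sigma_j^2/\lambda_j$. This is a weighted sum of the pilot spacings, with weights at most $7\sum_j\lambda_j\le n'/2$. By (A4),
$$\mathbb EX\le Ck\sum_jb^{3j/40-0.4j}\le Ck.$$
Lemma A4, (A8) and (A9) now give $\mathbb E\Phi_T^2\le e^{Ck}$. Minkowski's inequality and (A3) give $\mathbb E\Phi_0^2\le e^{Ck}$.

Finally, $\mathbb E\Phi_0\in[-0.05,1.05]$. By (A2), it is at most $0.2$ or at least $0.8$ in the two cases of the lemma. The statistic $\Phi=(\Phi_0+0.05)/1.1$ therefore has all the stated properties. ∎

### A1.3 A uniform deviation bound

**Lemma A6.** Let $f_1,\ldots,f_S$ be independent random right-continuous step functions on $\mathbb R$. Suppose that each is bounded by $A$ and has at most $\nu\ge1$ jumps. With probability at least $1-\alpha$,
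$$\sup_c\Big|\frac1S\sum_s\{f_s(c)-\mathbb Ef_s(c)\}\Big|\le CA\sqrt{\frac{\log(2S\nu/\alpha)}S}.$$

*Proof.* The vector $(f_1(c),\ldots,f_S(c))$ takes at most $S\nu+1$ values as $c$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the mean of the supremum by $2A\{2\log(2S\nu+2)/S\}^{1/2}$. One function changes the supremum by at most $2A/S$, so the bounded differences inequality completes the proof. ∎

## A2. Proofs of theorems and the proposition

### A2.1 Proof of Theorem 1

We first estimate $\mu$ in the setting of Section A1.2, for $n\ge k\ge1$. Put
$$H=\lfloor\log_{4/3}k\rfloor,\qquad\Lambda_h=4C_1(4/3)^h/\sqrt{nk}.$$
Then $\Lambda_H$ lies between $3C_1\sqrt{k/n}$ and $4C_1\sqrt{k/n}$. Let $\hat\mu$ be the empirical version of $\mu$ from $\lceil n\rceil$ draws. Applying the Dvoretzky–Kiefer–Wolfowitz inequality to each sign gives $\mathbb P(|\hat\mu-\mu|>u)\le4e^{-nu^2/2}$.

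Consider the following idealized noisy bisection. Start with the interval of length $\Lambda_H$ centered at $\hat\mu$. For $h=H,\ldots,1$, let $t$ be the midpoint of the current interval. Take $\Phi$ from Lemma A5 with this $t$ and with $(n_h,k_h)=(3/4)^h(n,k)$. Note that $k_h\ge1$ and $C_1/\sqrt{n_hk_h}=\Lambda_h/4$. Toss $8h+1$ coins with success probability $\mathbb E\Phi$. Keep the upper three quarters of the interval if most tosses succeed, and the lower three quarters otherwise. Let $\mu^*$ be the final midpoint.

If $\mu$ is in the current interval, stage $h$ discards it with probability at most $e^{-h}$, by Hoeffding's inequality. In that event the final error is at most $\Lambda_h$. The event that $\mu$ is outside the initial interval contributes at most $C\sqrt{k/n}\,e^{-k/2}$ to the expected error. Hence
$$\mathbb E|\mu^*-\mu|\le\Lambda_0+\sum_{h\ge1}\Lambda_he^{-h}+C\sqrt{k/n}\,e^{-k/2}\le C/\sqrt{nk}.$$

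The coins are not available, but the mean of $\mu^*$ can be estimated without bias. Given $\hat\mu$, the mean of $\mu^*-\hat\mu$ is a sum over sequences of tosses. Each term is a known number, at most $\Lambda_H$ in absolute value, times a product of factors $\mathbb E\Phi$ or $1-\mathbb E\Phi$. Replace these factors by $\Phi$ or $1-\Phi$, using a fresh block of draws for each position in the sequence. This gives an ordinal statistic $G$ with $\mathbb E(\hat\mu+G)=\mathbb E\mu^*$.

It uses at most $C\sum_h(8h+1)n_h\le Cn$ draws. By Minkowski's inequality and independence, for an absolute constant $C_2$,
$$(\mathbb EG^2)^{1/2}\le\Lambda_H\prod_{h=1}^H\{2(1+e^{Ck_h})\}^{8h+1}\le\Lambda_He^{C_2k}.$$
Clipping $G$ at $\pm k\Lambda_He^{2C_2k}$ changes its mean by at most $\Lambda_H/k\le C/\sqrt{nk}$. We obtain an ordinal statistic of at most $C_3n$ draws that is bounded by $e^{Ck}$ and has bias at most $C/\sqrt{nk}$ for $\mu$.

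Now return to two samples. If $d<C_3$, take $f_{d,k}=0$. Otherwise put $n=d/C_3$ and replace $k$ by $\min\{k,n\}$. Generate each draw by tossing a fair coin and taking the next unused observation from the chosen arm. Give controls the sign $+1$ and treated observations the sign $-1$.

Order the draws by outcome, with treated before control at ties, and break the remaining ties by independent uniform variables. This ordering has no atoms, so its probability transform $U$ is uniform and preserves ranks. Across a tie, $\theta$ first decreases and then increases. Therefore $\mu=M(F_0,F_1)/2$.

Let $f_{d,k}$ be twice the ordinal statistic, averaged over the auxiliary randomness and over the labelings within each arm. It is a rank statistic with the required range and bias. ∎

### A2.2 Proof of Theorem 2

We first show that
$$|\mathbb Ef_s(c)-M_s(c)|\le C\{(dk)^{-1/2}+N^{-1/2}\}.\tag{A10}$$
For $N=\infty$, this is Theorem 1. For finite $N$, note that $\lfloor N/2\rfloor\ge d$. The selected units can be generated by first choosing disjoint uniformly random subsets $A_0$ and $A_1$ of the group, each of size $\lfloor N/2\rfloor$. The controls are then sampled without replacement from $A_0$, and the treated units from $A_1$.

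Given $A_0$ and $A_1$, the resampling in Section 3.3 produces independent i.i.d. samples from these two sets. By Theorem 1, the conditional mean of $f_s(c)$ is within $C/\sqrt{dk}$ of $M\{F_0^{A_0},F_1^{A_1}(\cdot+c)\}$, where $F_z^{A_z}$ is the distribution of $Y(z)$ in $A_z$. This quantity differs from $M_s(c)$ by at most
$$\|F_0^{A_0}-F_{s0}\|_\infty+\|F_1^{A_1}-F_{s1}\|_\infty.$$
For a convex function of a sum of sampled vectors, the mean without replacement is at most the mean with replacement (Hoeffding's comparison; van der Vaart and Wellner 1996, Proposition A.1.9). The Dvoretzky–Kiefer–Wolfowitz inequality therefore bounds the mean of each norm by $C/\sqrt N$. This proves (A10).

The statistic $f_s(c)$ depends on $c$ only through the $d^2$ indicators $\mathbb 1(c\ge Y_i-Y_j)$, where $i$ is a selected treated unit and $j$ a selected control. Lemma A6 thus applies with $\nu=d^2$ and $A=e^{Ck}$. Together with (A10), it shows that
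$$\sup_c\Big|S^{-1}\sum_sf_s(c)-\underline\pi(c)\Big|\le\varepsilon_k$$
with probability at least $1-\alpha$. This is (a).

For (b), let $C_4$ be the constant in the exponent of $\varepsilon_k$, and take $k=\min[d,\max\{1,\log S/(10C_4)\}]$. Then $(dk)^{-1/2}\le C\varepsilon^*$ and $e^{C_4k}\le CS^{0.1}$. Since $S\ge d^2$, the last term of $\varepsilon_k$ is at most
$$C_\alpha S^{-0.4}\sqrt{\log S}\le C_\alpha(d\log S)^{-1/2}.\qquad∎$$

### A2.3 Proof of Theorem 3

By shifting the treated outcomes, assume that $c=0$. By switching labels and changing signs if necessary, assume that $d=m_{\rm t}$.

*A common argument.* Draw the groups i.i.d. from one of two priors, $\Pi_0$ or $\Pi_1$, such that
$$\mathbb E_{\Pi_1}M_s(0)-\mathbb E_{\Pi_0}\pi_s(0)\ge\Delta.$$
Suppose that the two experiments can be coupled so that $L$ under $\Pi_1$ is at most $L$ under $\Pi_0$, with probability at least $1-\eta$. Validity under $\Pi_0$ and two applications of Hoeffding's inequality give
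$$\mathbb P_{\Pi_1}\{L\le\underline\pi(0)-\Delta/2\}\ge1-\alpha-\eta-2e^{-S\Delta^2/8}.$$
Below, $\Delta\ge1/(C\sqrt{m\log S})$ and $\eta\le S^{-1/3}$. For $S\ge\max\{m^2,S_\alpha\}$, the right side therefore exceeds $\alpha$. Hence $r(L)\ge\Delta/2$.

For $\vartheta\in[-1/2,1/2]$, a *$\vartheta$-group* has i.i.d. units with $Y(0)\sim{\rm Bern}(1/2)$ and $Y(1)\sim{\rm Bern}(1/2+\vartheta)$, coupled monotonically. Both $\pi_s(0)$ and $M_s(0)$ then have mean $\vartheta^+=\max\{\vartheta,0\}$. The observed controls are fair coins, independent of the observed treated outcomes.

We use Lemma 1 of Cai and Low (2011), together with Bernstein's lower bound for polynomial approximation of $|x|$. For every even $k\ge2$ and $a>0$, they give symmetric probability measures $\nu_0,\nu_1$ on $[-a,a]$ with equal moments up to order $k$ and
$$\int\vartheta^+\,d(\nu_1-\nu_0)\ge a/(Ck).$$
Let $Q_i$ be the law of $n$ Bernoulli$(1/2+\vartheta)$ trials with $\vartheta\sim\nu_i$, and take $a=\sqrt{k/n}/14$, assumed to be at most $1/2$. Expand the likelihood ratios against fair coins in the Walsh basis. The Cauchy–Schwarz inequality gives
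$$\|Q_1-Q_0\|_1^2\le4\sum_{r>k}\binom nr(2a)^{2r}\le4\sum_{r>k}16^{-r}\le16^{-k}.\tag{A11}$$
If $k\ge n$, then $Q_1=Q_0$.

*Part (a).* Let $k$ be the least even integer that is at least $\min\{d,\log S\}$, and take $n=d$. Let $\Pi_i$ draw a $\vartheta$-group with $\vartheta\sim\nu_i$. By (A11), the two data sets can be coupled to agree, except with probability $\eta\le S4^{-\log S}\le S^{-1/3}$. We obtain
$$\Delta\ge\frac1{C\sqrt{dk}}\ge\frac1C\Big\{\frac1d+\frac1{\sqrt{d\log S}}\Big\}.$$

It remains to obtain the term $N^{-1/2}$ when $N\le d\log S$. Let $\Pi_0$ draw a $0$-group, and let $\Pi_1$ make all $2N$ potential outcomes independent fair coins. The data have the same law under both priors. Under $\Pi_0$ we have $\pi_s(0)=0$, whereas
$$\mathbb E_{\Pi_1}M_s(0)=\mathbb E\{{\rm Bin}(2N,1/2)-N\}^+/N\ge1/(C\sqrt N).$$

*Part (b).* Put $t=1/(5\sqrt d)$ and $p'=1/2+t$, and let
$$p=\frac{\sqrt{p'}}{\sqrt{p'}+\sqrt{1-p'}},\qquad\rho=\sqrt{p'/2}+\sqrt{(1-p')/2}.$$
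Then $p-1/2\ge t/2$ and $\rho^d\ge(1-2t^2)^d\ge0.92$. Write $P_u$ for the probability mass function of $d$ Bernoulli$(u)$ trials. By the inequality of arithmetic and geometric means,
$$\tfrac{49}{50}P_{1/2}+\tfrac1{50}P_{p'}\ge0.28\sqrt{P_{1/2}P_{p'}}=0.28\rho^dP_p\ge\tfrac14P_p.$$

Under $\Pi_0$, take $\vartheta=t$ with probability $1/50$, and $\vartheta=0$ otherwise. Under $\Pi_1$, take $\vartheta=p-1/2$ with probability $1/4$, and $\vartheta=-1/2$ otherwise. By the last display, the treated vectors can be coupled to be equal with probability $1/4$, with the vector under $\Pi_1$ equal to zero in the remaining case. The controls and the auxiliary randomness can be taken identical. An effect increasing $L$ is then always at most as large under $\Pi_1$ as under $\Pi_0$. Finally, $\Delta=t/8-t/50\ge t/10$.

*Part (c).* For bounded $m$, the claim follows from (a). Let $m$ be large, take $n=m$ and $k=2\lceil\log m\rceil$, and put $\delta=(m+1)4^{-k}\le m^{-3/2}$.

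Let $V$ be the law of $m$ Bernoulli trials whose success probability is uniform on $[0,1]$. It gives a vector $y$ with $j$ successes the mass $1/\{(m+1)\binom mj\}$. By exchangeability and (A11), $|Q_1(y)-Q_0(y)|\le\delta V(y)$. Hence
$$\tilde Q=V+(1-\delta)(Q_1-Q_0)/\delta$$
is a probability distribution on $\{0,1\}^m$.

Let $\Pi_0$ be the following prior on tables of $m$ units. With probability $1-\delta$, draw a $\vartheta$-group with $\vartheta\sim\nu_0$. With probability $\delta$, draw the treatment potential outcomes from $\tilde Q$, and make the control potential outcomes independent fair coins. Let $\Pi_1$ draw a $\vartheta$-group of size $N$, with $\vartheta\sim(1-\delta)\nu_1+\delta\,{\rm Unif}[-1/2,1/2]$.

Since $(1-\delta)Q_0+\delta\tilde Q=(1-\delta)Q_1+\delta V$, the data have the same law under both priors. The gap is at least
$$\Delta=\frac a{Ck}-2\delta\ge\frac1{C\sqrt{m\log m}}.$$
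Apply the common argument to $\tilde L$, which is valid under $\Pi_0$. Since $L\le\tilde L+1/S$ and $S\ge m^2$, we obtain $r(L)\ge\Delta/2-1/S\ge1/(C\sqrt{m\log m})$. ∎

### A2.4 Proof of Proposition 1

A random pair can be drawn by first drawing a random triple, so it suffices to take $N=3$. Label a unit by $Y(1)Y(0)$. For two units, let $g$ be the sum of the scores under their two possible assignments. Then
$$g(10,10)=2,\qquad g(11,00)=1,\qquad g(11,01)=g(00,01)=-1,$$
$$g(11,11)=g(00,00)=g(10,01)=-2,$$
and $g=0$ for all other pairs of types. We must show that the sum of $g$ over the three pairs is at most twice the number of units of type $10$.

With one, two or three such units, the sum is at most $1$, $2$ or $6$, respectively. With none, a positive term requires one unit of type $11$ and one of type $00$. The sum is then $0$ if the third unit has type $11$ or $00$, and $-1$ if it has type $01$. ∎
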